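# The Lifetime of Propagation-of-Chaos in Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-hidden-layer networks of width $m$ trained by noiseless gradient flow, and ask how long their weights stay close to those of the infinite-width network. Glasgow and Bruna showed that fast decay of the mean-field loss keeps the two *outputs* close on the training distribution at all times. They asked whether other functionals behave in the same way.

We show that they do not, and we find the equation that replaces the mean-field limit. Our inputs consist of a finite-valued signal and $d$-dimensional spherical noise. The width is $m=d^\alpha$, with $k-1<\alpha<k$ for an integer $k\ge2$. If the mean-field flow converges to a nondegenerate interpolant, every neuron follows it up to time $o(m)$. At times of order $m$ the neurons drift along the set of mean-field interpolants, by gradient flow on an explicit functional $\mathcal R_k$: the average energy of a neuron in Hermite degrees above $k$. The loss in this phase is $(\mathcal R_k+o(1))/m$. Finite width is thus an implicit regularizer, which changes whenever $\alpha$ crosses an integer. In particular, no uniform-in-time bound of the form $\mathrm{poly}(d)/m^c$ holds for the learned features, even for tanh networks whose mean-field loss decays exponentially.

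## 1 Introduction

**Feature Learning at Finite Width:** A network $f(x)=\frac1m\sum_{i\le m}\sigma(w_i^\top x)$ trained by gradient flow is a system of interacting particles. As $m\to\infty$, its empirical measure $\hat\rho^m_t$ converges to a Wasserstein gradient flow $\rho_t^{\rm MF}$ [CB18, MMN18]. This limit is used to predict both the loss that training reaches and the features that it selects. The features matter because many measures fit the same target, and they behave differently on new inputs. We ask **for how long the mean-field limit predicts the features of a polynomially wide network, and what predicts them afterwards.**

**Weak and Strong Propagation-of-Chaos:** Weak propagation-of-chaos (PoC) controls selected observables. Strong PoC controls the distance between each neuron and its mean-field copy. Glasgow and Bruna [GB26] proved the weak estimate
$$\sup_{t\ge0}\|f_{\hat\rho^m_t}-f_{\rho^{\rm MF}_t}\|^2\le \mathrm{poly}(d)\,m^{-\Omega(1)}$$
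whenever $\int_0^\infty\mathcal L(\rho^{\rm MF}_t)^{1/2}dt=O(\log d)$, where $\mathcal L$ is the excess loss. They follow the neurons up to a time of about $m^{1/6}$, and then use monotonicity of the loss. Their argument therefore says nothing about the weights at later times. They suggest that strong PoC may fail, and they leave open whether other functionals satisfy a uniform bound under the same assumptions.

**Our Contributions:** For a class of high-dimensional problems we determine the trajectory of every neuron up to times of order $m$.

**Theorem 1 (Informal version of Theorem 3).** *Let the input consist of a finite-valued signal and spherical noise in $\mathbb R^d$. Suppose that the mean-field flow converges to a nondegenerate interpolant. Let $m=d^\alpha$ with $k-1<\alpha<k$ and $k\ge2$. Then, as $d\to\infty$:*

1. *Up to time $o(m)$, every neuron stays within $o(1)$ of its mean-field copy.*
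2. *At times $t=\tau m$, the neurons follow the gradient flow in $\tau$ of $\frac12\mathcal R_k$, constrained to the set of mean-field interpolants, for as long as that flow is nondegenerate. Here $\mathcal R_k$ is the average over neurons of the sum of the squared Hermite coefficients of degree greater than $k$ in the noise.*
3. *In this second phase, the loss and the weak PoC error both equal $(\mathcal R_k+o(1))/m$.*

For tanh networks with a bias and Gaussian signal weights, nondegeneracy of the interpolant is automatic and the drift never vanishes (Proposition 13). The lifetime of strong PoC is then exactly of order $m$. The flows for different $k$ are different, so the late features depend on the exponent $\log m/\log d$.

We also solve a two-cluster example that satisfies all the assumptions of [GB26] (Proposition 14). There the finite network erases its weights on the noise coordinates, while the infinite network keeps them forever. Their predictions on a noise-free input differ by a constant. Since $\alpha$ can be arbitrarily large, the answer to the question of [GB26] is negative.

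**Related Work**

*Long-time PoC without noise:* The splitting of the linearized dynamics into a local Hessian and a positive semidefinite interaction term comes from [CRBV20, GWB25, GB26]. Wang and Yang [WY26] showed that the loss decay $t^{-2}$ is the sharp threshold for polynomial weak PoC. Their counterexamples rely on slow decay and an instability, and neither is present here. Fluctuations of general observables at fixed times are studied in [DL26].

*Drift along minimizers:* Slow motion on a zero-loss manifold is known when it is driven by noise [Kat91, LWA22] or by weight decay [BPD25]. Our reduction to a constrained flow is of this standard kind, but the driving force comes from finite width alone. The functional $\mathcal R_k$ is a high-degree part of the dropout penalty of [CMY25].

*Times proportional to the number of particles:* Using non-rigorous dynamical mean-field theory, Montanari and Urbani [MU25] find a time scale $t\asymp m$ on which a network overfits a finite sample. Our drift occurs on the population loss. In kinetic theory, $t\asymp m$ is the Lenard–Balescu scale [DS21]. We know of no earlier rigorous derivation of a finite-width drift on this scale for noiseless network training.

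*Tools:* The windows $d^{k-1}\ll m\ll d^k$ are those in which the *linearized* network fits polynomials of degree $k$ [GMMM21]. The symmetry reduction of the mean-field flow follows [MMN18, ABM22, HC22]. We use Pisier's Gaussian inequality [Pis86], and our matrix estimates are in the spirit of [HT21]. Lipschitz dependence on Gaussian disorder was used on bounded time intervals in [BDG06].

**Notation.** We write $\mathbb E_i=\frac1m\sum_{i\le m}$. Arrays $J=(J(i))_{i\le m}$ carry the norm $\|J\|^2=\mathbb E_i\|J(i)\|^2$, and adjoints refer to this norm. All other norms are Euclidean, Hilbert or operator norms. Limits are taken as $d\to\infty$. Constants $c,C>0$ do not depend on $d$ or $t$, and $a\lessapprox b$ means $a\le d^{o(1)}b$. The variable $G$ is a standard real Gaussian, and $h_\ell$ are the orthonormal Hermite polynomials.

## 2 Setting and Preliminaries

### 2.1 Gradient Dynamics on Neural Networks

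Fix points $z_1,\dots,z_q\in\mathbb R^p$, probabilities $\pi_a>0$ and targets $y_a$. The input is $x=(z,\zeta)$. The signal $z$ equals $z_a$ with probability $\pi_a$, and the noise $\zeta$ is independent and uniform on $\sqrt d\,\mathbb S^{d-1}$. The regression function is $f^*(z_a,\zeta)=y_a$. This includes clustered data, and every function of a fixed number of bits hidden among noise coordinates.

We write a neuron as $w=(u,v)\in\mathbb R^p\times\mathbb R^d$, and set
$$s=\|v\|,\qquad \omega=v/s,\qquad \theta=(u,s).$$
Define
$$\varphi(u,b)=\big(\sqrt{\pi_a}\,\sigma(u^\top z_a+b)\big)_{a\le q},\qquad \mathbf y=(\sqrt{\pi_a}\,y_a)_{a\le q}.$$
Let $\Phi(w)$ be the function $\zeta\mapsto\varphi(u,v^\top\zeta)$, viewed in $\mathcal F=L^2(\zeta;\mathbb R^q)$. The excess loss is $\mathcal L(\rho)=\|\mathbb E_\rho\Phi-\mathbf y\|^2$. With the time normalization of [GB26], the network $W=(w_i)_{i\le m}$ evolves by
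$$\dot w_i=-\nabla U(w_i),\qquad U(w)=\langle r,\Phi(w)\rangle,\qquad r=\mathbb E_i\Phi(w_i)-\mathbf y. \tag{2.1}$$
We initialize $w_i(0)=(u_i^0,s_0\omega_i^0)$, where $s_0>0$ is fixed, $u_i^0\sim\mu_0$, and $\omega_i^0$ is uniform on $\mathbb S^{d-1}$. All these variables are independent.

**Assumption Regularity.** The activation $\sigma$ is smooth, and $\sigma^{(j)}$ is bounded for each $j\ge1$. The law $\mu_0$ has a finite first moment.

### 2.2 Coupling with the Mean-Field Dynamics

Let $\xi_t(w)$ be the characteristic of the mean-field flow started from the same initial law. The coupling error is
$$\Delta_t(i)=w_i(t)-\xi_t(w_i(0)).$$

The Hermite coefficients of a neuron are
$$A_\ell(u,s)=\mathbb E[\varphi(u,sG)h_\ell(G)]\in\mathbb R^q.$$
For large $d$ the mean-field dynamics reduce to the *fast flow* $\vartheta_t:\mathbb R^p\to\mathbb R^{p+1}$:
$$\partial_t\vartheta_t=-\nabla A_0(\vartheta_t)^\top\mathcal E_t,\qquad \mathcal E_t=\mathbb E_{\mu_0}A_0(\vartheta_t)-\mathbf y,\qquad\vartheta_0(u)=(u,s_0). \tag{2.2}$$
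For a map $\Theta:\mathbb R^p\to\mathbb R^{p+1}$, define the $q\times q$ matrices
$$\Sigma_0(\Theta)=\mathbb E_{\mu_0}\nabla A_0(\Theta)\nabla A_0(\Theta)^\top,\qquad \Sigma_\ell(\Theta)=\mathbb E_{\mu_0}A_\ell(\Theta)A_\ell(\Theta)^\top\quad(\ell\ge1).$$

**Assumption Convergence.**

- **C1.** $\int_0^\infty\|\mathcal E_t\|\,dt<\infty$. Consequently $\vartheta_t$ converges uniformly to a map $\vartheta_\infty$ with $\mathbb E_{\mu_0}A_0(\vartheta_\infty)=\mathbf y$.
- **C2.** $\Sigma_\ell(\vartheta_\infty)\succ0$ for $0\le\ell\le k$.

Condition C1 is the hypothesis of [GB26], applied to (2.2). Neither condition involves $d$ or the finite network.

**Lemma 2 (Mean-field flow).** *Under these assumptions, $\mathcal L(\rho_t^{\rm MF})\le Ce^{-ct}$ for all large $d$. The characteristic started at $(u,s_0\omega)$ keeps its direction $\omega$. Its $\theta$-component converges to $\vartheta_t(u)$ as $d\to\infty$, uniformly in $u$ and $t\ge0$.*

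The proof is in Section 4.4.

### 2.3 Description of the Slow Dynamics

Define
$$R_k(\theta)=\sum_{\ell>k}\|A_\ell(\theta)\|^2,\qquad \mathcal R_k(\Theta)=\mathbb E_{\mu_0}R_k(\Theta).$$
The *slow flow* starts at $\Theta_0=\vartheta_\infty$ and solves
$$\partial_\tau\Theta_\tau=-\tfrac12\nabla R_k(\Theta_\tau)-\nabla A_0(\Theta_\tau)^\top\lambda_\tau,\qquad \lambda_\tau=-\tfrac12\Sigma_0(\Theta_\tau)^{-1}\mathbb E_{\mu_0}[\nabla A_0\nabla R_k(\Theta_\tau)]. \tag{2.3}$$
The choice of the multiplier $\lambda_\tau$ gives
$$\mathbb E_{\mu_0}A_0(\Theta_\tau)=\mathbf y,\qquad \frac d{d\tau}\mathcal R_k(\Theta_\tau)=-2\|\partial_\tau\Theta_\tau\|^2_{L^2(\mu_0)}. \tag{2.4}$$

Where $\Sigma_0\succ0$, equation (2.3) is a locally Lipschitz ODE in $\vartheta_\infty+C_b(\mathbb R^p;\mathbb R^{p+1})$. Let $[0,T_k)$ be the largest interval on which the solution exists and $\Sigma_\ell(\Theta_\tau)\succ0$ for all $\ell\le k$. By C2, $T_k>0$.

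Fix $T<T_k$. By Grönwall's inequality, the maps $\vartheta_t$ for $t\le\infty$ and $\Theta_\tau$ for $\tau\le T$ are uniformly Lipschitz. Since $A_0$ and $R_k$ are even in $s$, their $s$-derivatives are $O(s)$. Hence the $s$-components of all these maps lie in $[3/M,M/3]$ for some constant $M$.

## 3 Technical Approach

This section is heuristic, and the proofs do not rely on it.

Expand the residual $r$ in spherical harmonics of $\zeta$. At infinite width only degree zero is present. At finite width, each degree $\ell\ge1$ carries a sampling error of size $m^{-1/2}$, in a space of dimension about $d^\ell$.

The directions $\omega_i$ supply about $md$ parameters. For $\ell\le k$ we have $d^\ell\ll md$, and a vanishing adjustment of the directions cancels the error. For $\ell>k$ there are too few parameters. The contributions of distinct neurons remain almost orthogonal, and only their squared norms survive. This suggests
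$$\mathcal L(\hat\rho^m)\approx\|\mathbb E_iA_0(\theta_i)-\mathbf y\|^2+\frac1m\mathbb E_iR_k(\theta_i),$$
whose gradient flow separates into (2.2) and (2.3).

The difficulty is to show that the neurons still behave like independent samples after interacting for a time $m$. The estimate of [GB26] bounds the local Hessian $\nabla^2U$ by $C\sqrt{\mathcal L}\asymp m^{-1/2}$. Over our horizon this allows perturbations to grow by $e^{C\sqrt m}$. We need the bound $C/m$, and we obtain it from two implications.

1. If a short list of statistics stays small, then the local Hessian has a bounded time integral. The trained weights are then an $O(1)$-Lipschitz function of the initial directions.
2. If the weights are such a function, and their velocities obey a similar bound, then the statistics concentrate almost as they would for independent neurons. Rotation invariance identifies the means, and the statistics are smaller than assumed.

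A continuity argument in time combines the two. The low degrees need one more ingredient: a smoothing estimate which shows that their sensitivity to the initialization decays like $1/t$.

## 4 Formal Statement and Proof of Main Result

### 4.1 Formal Theorem Statement

**Theorem 3 (Dynamics up to times of order $m$).** *Let $k\ge2$ be an integer, let $k-1<\alpha<k$, and let $m=d^{\alpha+o(1)}$. Suppose that Assumptions Regularity and Convergence hold, and fix $0<T<T_k$. Then the following limits hold in probability.*

*(a) The neurons satisfy*
$$\sup_{t\le Tm}\max_{i\le m}\Big(\big\|\theta_i(t)-(\vartheta_t+\Theta_{t/m}-\Theta_0)(u_i^0)\big\|+\|\omega_i(t)-\omega_i^0\|\Big)\to0.$$

*(b) For each $\tau_0\in(0,T]$,*
$$\sup_{\tau_0\le\tau\le T}\big|m\,\mathcal L(\hat\rho^m_{\tau m})-\mathcal R_k(\Theta_\tau)\big|\to0.$$

Combining this with Lemma 2, (2.4) and the law of large numbers gives the following.

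**Corollary 4 (Lifetime of strong PoC).** *In the same setting, $\max_i\|\Delta_t(i)\|\to0$ in probability, uniformly on any interval $[0,o(m)]$. At $t=\tau m$ with $0<\tau<T_k$, in probability,*
$$\|\Delta_t\|\to\|\Theta_\tau-\Theta_0\|_{L^2(\mu_0)},\qquad m\|f_{\hat\rho^m_t}-f_{\rho^{\rm MF}_t}\|^2\to\mathcal R_k(\Theta_\tau),$$
$$\int R_k\,d(\rho^{\rm MF}_t-\hat\rho^m_t)\to2\int_0^\tau\|\partial_{\tau'}\Theta_{\tau'}\|^2_{L^2(\mu_0)}\,d\tau'.$$

**Remark.** The last observable is a fixed smooth function of $p+1$ variables. Its discrepancy is therefore unrelated to the slow Wasserstein convergence of empirical measures in high dimension. Appendix A extends the theorem to positive step sizes, finite samples and trained second-layer weights.

### 4.2 Preliminary Lemmas and Notation

**Notation.** Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. Its dimension $N_\ell$ increases with $\ell$, and $N_\ell\sim d^\ell/\ell!$ for fixed $\ell$. Let $P_\ell$ be the projection of $\mathcal F$ onto $\mathbb R^q\otimes\mathcal H_\ell$. Put
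$$P_\le=\sum_{\ell\le k}P_\ell,\qquad P_>=I-P_\le,\qquad\Phi^\circ=(I-P_0)\Phi,$$
$$\mathcal W=\{w:\|u\|\le2m,\ 1/M\le s\le M\}.$$
The group $O(d)$, whose elements we call rotations, acts on $v$ and on $\mathcal F$. The map $\Phi$ is equivariant. For an operator $Q$ on $\mathcal F$, let $\Pi Q$ be the Haar average of $OQO^{-1}$.

Let $h_\ell^d$ be the orthonormal polynomials for the law of $\zeta_1$. Define
$$Y_\ell(\omega)=h^d_\ell(\omega^\top\zeta),\qquad A_\ell^d(u,s)=\mathbb E[\varphi(u,s\zeta_1)h_\ell^d(\zeta_1)],\qquad R^d(\theta)=\|P_>\Phi(w)\|^2.$$

The proofs of the next three lemmas are deferred to Section 4.4.

**Lemma 5 (Harmonic decomposition).**

*(a) For $j\ge1$, the multilinear map $\nabla^j\Phi(w)$ has norm at most $C_j$. Also $\|\Phi^\circ\|\le C$ on $\mathcal W$.*

*(b) We have $P_\ell\Phi(w)=A^d_\ell(\theta)\otimes Y_\ell(\omega)$. The map $\omega\mapsto Y_\ell(\omega)$ is a vector-valued harmonic of degree $\ell$, and its spherical gradient has squared Hilbert–Schmidt norm $\ell(\ell+d-2)$.*

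*(c) For bounded $s$ and fixed $\ell$, the differences $A_\ell^d-A_\ell$ and $R^d-R_k$ tend to zero uniformly, together with each derivative. For bounded $s$, the functions $\nabla A_0$, $R_k$ and $A_\ell$ with $\ell\ge1$ are bounded, together with each derivative.*

*(d) We have $\Pi Q=\bigoplus_\ell N_\ell^{-1}\operatorname{tr}_{\mathcal H_\ell}(P_\ell QP_\ell)\otimes I$, where $\operatorname{tr}_{\mathcal H_\ell}$ is the partial trace.*

**Lemma 6 (High degrees are localized).** *Let $E\subset\mathbb R^d$ be a subspace of dimension one or two. Let $h\in\mathcal F$ depend only on $P_E\zeta$, and put $\psi_h(w)=\langle h,P_>\Phi(w)\rangle$. For $w\in\mathcal W$, a unit vector $e=(e_u,e_v)$ and $\bar\varrho=\|P_E\omega\|+d^{-1/2}$,*
$$|\psi_h(w)|\le C\|h\|\,\bar\varrho^{\,k+1},\qquad|\nabla\psi_h(w)^\top e|\le C\|h\|\,\bar\varrho^{\,k}\big(\bar\varrho+\|P_Ee_v\|\big).$$
*The constant depends only on $\varphi$, $k$ and $M$.*

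Write $\omega_i^0=X_i/\|X_i\|$, where $X=(X_i)$ is a standard Gaussian vector in Euclidean $\mathbb R^{md}$. A *cutoff* is a 1-Lipschitz function $\chi:\mathbb R^{md}\to[0,1]$ that is invariant under simultaneous rotation of the $X_i$ and satisfies $\mathbb P(\chi\ne1)\le e^{-d^{1/3}}$. Given a cutoff, $\mathbb E'$ denotes expectation conditioned on $\{\chi>0\}$.

**Lemma 7 (Pisier's inequality with a cutoff).** *Let $F$ be a $C^1$ map from $\{\chi>0\}$ to a separable Banach space, with $F$ and its derivative bounded by $d^C$. Let $X'$ be an independent standard Gaussian vector. For fixed $j\ge1$ and large $d$,*
$$(\mathbb E'\|F-\mathbb E'F\|^j)^{1/j}\le2(\mathbb E'\|\partial_{X'}F\|^j)^{1/j}+e^{-d^{1/4}}.$$
*In particular, for $N\ge2$ real functions $F_\iota$ obeying such bounds,*
$$\big(\mathbb E'\max_\iota|F_\iota-\mathbb E'F_\iota|^j\big)^{1/j}\le C_j\sqrt{\log N}\,\big(\mathbb E'\max_\iota\|\nabla F_\iota\|^j\big)^{1/j}+e^{-d^{1/4}}. \tag{4.1}$$

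We also use two standard inequalities. First, an $L$-Lipschitz function of $X$ exceeds its mean, or its median, by $x>0$ with probability at most $e^{-x^2/(2L^2)}$. Second, for symmetric $N\times N$ matrices $H_l$ and independent standard Gaussians $G_l$, [Tro15, Theorem 4.1.1] gives
$$\mathbb E\Big\|\sum_lG_lH_l\Big\|\le\sqrt{2\log(2N)}\,\Big\|\sum_lH_l^2\Big\|^{1/2}. \tag{4.2}$$

### 4.3 Proof of Theorem 3

Realize the $u_i^0$ as one infinite i.i.d. sequence. Almost surely their empirical law converges to $\mu_0$ in $W_1$, and $\max_{i\le m}\|u_i^0\|\le m$ for large $m$. We condition on such a sequence, so that $X$ is the only randomness. Since the loss is non-increasing, $\|r\|\le C$ at all times. The flow (2.1) commutes with rotations.

**Definitions.** Set
$$\epsilon=\tfrac1{20}\min(\alpha-k+1,\,k-\alpha),\qquad t_k=d^{k-1},\qquad\delta_t=d^{-\epsilon}\exp\big(\sqrt{\log d}\;t/m\big).$$
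Then $\sqrt{t_k/m}$ and $\sqrt{m/d^k}$ are at most $d^{-9\epsilon}$. Throughout we take $t\le Tm$, so $\delta_t=d^{-\epsilon+o(1)}$.

Put $\bar r=P_0r$, $r_\le=P_\le r$ and $r_>=P_>r$. Let $K_>(w,w')=\langle P_>\Phi(w),P_>\Phi(w')\rangle$. Define a rotation-invariant family of test functions and its seminorm by
$$\mathcal T=\{\nabla^j\Phi^\circ(w)[e,\dots,e]:0\le j\le2,\ w\in\mathcal W,\ \|e\|=1\},\qquad\|g\|_{\mathcal T}=\sup_{h\in\mathcal T}|\langle h,g\rangle|.$$
The derivatives of $r_\le$ and $r_>$ with respect to $W$ are
$$VJ=\mathbb E_iP_\le\nabla\Phi(w_i)J(i),\qquad V_>J=\mathbb E_iP_>\nabla\Phi(w_i)J(i).$$
On the range of $P_\le$, set
$$\mathsf K=P_0+\sum_{\ell=1}^kd^{1-\ell}P_\ell,\qquad S=\mathsf K^{-1/2}VV^*\mathsf K^{-1/2}.$$

We monitor seven rotation-invariant statistics:
$$\begin{aligned}
b^0&=8\max_i\big|\|X_i\|/\sqrt d-1\big|, & b^1&=d^{2\epsilon}(1+t)\|r_\le\|_{\mathcal T},\\
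b^2&=m\|r_>\|_{\mathcal T}/C_*, & b^3&=\delta_t^{-1}\max_{i\le m,\ l\in\{0,1\}}\Big\|\sum_{j\ne i}\nabla_1^lK_>(w_i,w_j)\Big\|,\\
b^4&=d^\epsilon\|S-\Pi S\|, & b^5&=d^{-\epsilon}(1+t)\|\mathsf K^{-1/2}\dot V\|,\\
b^6&=d^{-\epsilon}\sqrt m\,\|V_>\|.
\end{aligned}$$
The constant $C_*$ depends only on $\varphi$, $k$ and $M$, and is specified in Claim 12. Let $b_t$ be the largest of the seven statistics at time $t$, and let $B_t=\max_{t'\le t}b_{t'}$.

The first three claims are deterministic. Write $D_t=\sup_{\mathcal W}\|\nabla^2U\|$ for the size of the local Hessian.

**Claim 8 (Tracking).** *Suppose $B_t<4$. Then the quantity in Theorem 3(a), with the supremum restricted to $[0,t]$, is $o(1)$ uniformly in $X$ and $t$. Moreover, for a constant $t_0\ge1$,*
$$w_i\in\mathcal W,\qquad\|\dot w_i\|\le\frac C{1+t},\qquad\|\omega_i-\omega_i^0\|\le\frac{C\delta_t}{\sqrt{\log d}}, \tag{4.3}$$
$$\|\bar r\|+D_t\le\frac C{1+t},\qquad\int_0^tD_{t'}\,dt'\le C, \tag{4.4}$$
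$$S\preceq CI,\qquad\text{and}\quad S\succeq cI\ \text{ if }t\ge t_0. \tag{4.5}$$

**Proof.** We work up to the first exit of a neuron from $\mathcal W$. The estimates below will rule out such an exit. We have
$$U(w)=\bar r^\top A_0^d(\theta)+\langle r_\le,\Phi^\circ(w)\rangle+\mathbb E_jK_>(w,w_j),$$
and $\nabla_1K_>(w,w)=\frac12\nabla_wR^d$. The bounds on $b^1$ and $b^3$ therefore give
$$\dot\theta_i=-\nabla A_0^d(\theta_i)^\top\bar r-\frac1{2m}\nabla R^d(\theta_i)+O(\mathrm{err}_t),\qquad\|\dot\omega_i\|\le C\,\mathrm{err}_t, \tag{4.6}$$
where
$$\mathrm{err}_t=\frac{d^{-2\epsilon}}{1+t}+\frac{\delta_t}m\le\frac{d^{-\epsilon/2}}{1+t},\qquad\int_0^t\mathrm{err}_{t'}\,dt'\le\frac{2\delta_t}{\sqrt{\log d}}.$$
This proves the bound on $\omega_i$.

On a fixed interval $[0,t_0]$, Grönwall's inequality, Lemma 5(c) and the $W_1$ convergence give $\max_i\|\theta_i-\vartheta_t(u_i^0)\|=o(1)$.

For later times, put
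$$H_t=\max_i\|\theta_i(t)-\Theta_{t/m}(u_i^0)\|,\qquad\gamma(t_0)=\sup_{t\ge t_0}\|\vartheta_t-\vartheta_\infty\|_\infty.$$
Let $\hat\Sigma_\ell$ and $\hat\lambda$ be defined like $\Sigma_\ell$ and $\lambda$, using $A^d_\ell$, $R^d$ and the empirical law of the $\theta_i$. There is a constant $c_0>0$, independent of $t_0$, such that $H_t\le c_0$ implies $s_i\in[2/M,M/2]$ and $\hat\Sigma_\ell\succeq cI$ for all $\ell\le k$.

While $H_t\le c_0$, set $g=\bar r-\hat\lambda/m$. Equation (4.6) gives
$$\dot{\bar r}=-\hat\Sigma_0g+O(\mathrm{err}_t),\qquad\|\dot{\hat\lambda}\|\le C(\|g\|+1/m+\mathrm{err}_t).$$
Hence $\frac d{dt}\|g\|\le-c\|g\|+C\,\mathrm{err}_t$. Since $\|g_{t_0}\|\le C\gamma(t_0)+o(1)$, we obtain
$$\|g_t\|\le(C\gamma(t_0)+o(1))e^{-c(t-t_0)}+\frac{Cd^{-\epsilon/2}}{1+t}. \tag{4.7}$$

Now substitute $\bar r=\hat\lambda/m+g$ in (4.6) and compare with (2.3). Using $\|\hat\lambda-\lambda_{t/m}\|\le CH_t+o(1)$, we find
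$$H_t\le C\gamma(t_0)+o(1)+\frac Cm\int_{t_0}^tH_{t'}\,dt'.$$
Thus $H_t\le C\gamma(t_0)+o(1)$, with $C$ independent of $t_0$. For a large fixed $t_0$ this is less than $c_0/2$, so the estimates hold up to time $t$ and no neuron leaves $\mathcal W$. Since $t_0$ may be arbitrarily large, the first assertion follows.

From now on $t_0$ is fixed. Both $\|\dot w_i\|$ and $D_t$ are at most $C\|\bar r\|+\|r_\le\|_{\mathcal T}+\|r_>\|_{\mathcal T}$. Together with (4.7) and the bounds on $b^1$ and $b^2$, this gives (4.3) and (4.4).

Finally we apply Lemma 5(d) to $S$. The degree-zero block of $\Pi S$ is $\hat\Sigma_0$. For $\ell\ge1$ the block is at most $Cd^\ell/N_\ell\le C$, because $\|\nabla\Phi\|_{\rm HS}^2\le Cd$. Keeping only the derivatives in $\omega$ shows that it is at least
$$\frac{d^{\ell-1}\ell(\ell+d-2)}{M^2N_\ell}\,\hat\Sigma_\ell\otimes I.$$
Since $\|S-\Pi S\|\le4d^{-\epsilon}$, (4.5) follows. ∎

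Let $\partial$ denote differentiation along any fixed unit vector of $\mathbb R^{md}$, and put $J_t=\partial W_t$.

**Claim 9 (Stability and smoothing).** *If $B_t<4$, then*
$$\|J_t\|\le\frac C{\sqrt{md}},\qquad\|\dot J_t\|+t_k^{-1/2}\|V_tJ_t\|\le\frac{Cd^{3\epsilon}}{(1+t)\sqrt{md}}. \tag{4.8}$$

**Proof.** The bound on $b^0$ gives $\|J_0\|\le C/\sqrt{md}$. By linearity we may rescale so that $\|J_0\|\le1$. With $Z=VJ$ and $(\mathsf DJ)(i)=\nabla^2U(w_i)J(i)$,
$$\dot J=-V^*Z-(V_>^*V_>+\mathsf D)J.$$
Thus $\frac12\frac d{dt}\|J\|^2\le-\|Z\|^2+D_t\|J\|^2$, and (4.4) gives
$$\|J_t\|^2+\int_0^t\|Z_{t'}\|^2dt'\le C. \tag{4.9}$$
This proves the first bound, and also the second when $t\le4t_0$.

Let $t>4t_0$ and put $\Gamma=VV^*$. On $[t/4,t]$ we have $c\mathsf K\preceq\Gamma\preceq C\mathsf K$, and
$$\dot Z=-\Gamma Z+F,\qquad F=\dot VJ-V(V_>^*V_>+\mathsf D)J.$$
On that interval, (4.4), (4.5) and the bounds on $b^5$ and $b^6$ give
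$$\|\mathsf K^{-1/2}F\|\le Cd^{2\epsilon}/t,\qquad\|\mathsf K^{-1/2}\dot\Gamma\mathsf K^{-1/2}\|\le Cd^\epsilon/t.$$
It follows that $\frac d{dt}\|Z\|^2\le-c\|\mathsf K^{1/2}Z\|^2+Cd^{4\epsilon}/t^2$ there. By (4.9), $\|Z\|^2\le C/t$ at some time in $[t/4,t/2]$. Integrating from that time yields
$$\|Z_{t/2}\|^2+\int_{t/2}^t\|\mathsf K^{1/2}Z_{t'}\|^2dt'\le Cd^{4\epsilon}/t. \tag{4.10}$$

Next we freeze the operator at time $t$:
$$Z_t=e^{-t\Gamma_t/2}Z_{t/2}+\int_{t/2}^te^{-(t-t')\Gamma_t}\big[(\Gamma_t-\Gamma_{t'})Z_{t'}+F_{t'}\big]dt'.$$
The spectral theorem and $\Gamma_t\succeq c\mathsf K$ give
$$\|\Gamma_t^{1/2}e^{-t\Gamma_t/2}\|\le t^{-1/2},\qquad\|\Gamma_t^{1/2}e^{-(t-t')\Gamma_t}\mathsf K^{1/2}\|\le\frac C{1+t-t'}.$$
Therefore, by (4.10) and Cauchy–Schwarz,
$$\|\Gamma_t^{1/2}Z_t\|\le\frac{Cd^{2\epsilon}}t+\frac{Cd^\epsilon}t\int_{t/2}^t\|\mathsf K^{1/2}Z_{t'}\|dt'+\frac{Cd^{2\epsilon}\log t}t\le\frac{Cd^{3\epsilon}}t.$$
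The left side equals $\|V^*Z_t\|$ and is at least $c\,t_k^{-1/2}\|Z_t\|$. The remaining terms of $\dot J$ are $O(d^{2\epsilon}/t)$. ∎

**Claim 10.** *On the open set $\{B_t<4\}$, each $b_{t'}$ with $t'\le t$ is locally $d^{-1/4}$-Lipschitz in $X$. Hence $\bar B_t=\min(B_t,4)$ is $d^{-1/4}$-Lipschitz on $\mathbb R^{md}$, where we set $\bar B_t=4$ if some $X_i=0$.*

**Proof.** It suffices to treat $t'=t$. We have $\partial r_\le=VJ$, $\partial r_>=V_>J$ and $\max_i\|J(i)\|\le C/\sqrt d$. By Lemma 5(a) and Cauchy–Schwarz,
$$\|\partial V\|+\|\partial V_>\|\le C\|J\|,\qquad\|\partial\dot V\|\le C\big(\|\dot J\|+\max_i\|\dot w_i\|\,\|J\|\big).$$
Using (4.3), (4.5) and (4.8), the local Lipschitz constants are bounded as follows:

- for $b^0$ and $b^6$, by $Cd^{-1/2}$;
- for $b^1$, $b^4$ and $b^5$, by $Cd^{5\epsilon}\sqrt{t_k/(md)}$;
- for $b^2$, by $Cm\|V_>\|\|J\|\le Cd^{\epsilon-1/2}$.

The sum in $b^3$ equals $m\langle r_>,\nabla^l\Phi^\circ(w_i)\rangle-\nabla_1^lK_>(w_i,w_i)$. Its derivative is at most
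$$Cm\|V_>J\|+C(1+m\|r_>\|_{\mathcal T})\|J(i)\|\le Cd^{\epsilon-1/2}.$$
So the constant for $b^3$ is at most $Cd^{2\epsilon-1/2}$. ∎

We turn to the probabilistic half of the argument. Call a cutoff *admissible at time $t$* if (4.3) and (4.8) hold at that time on $\{\chi>0\}$. The next two claims assume that such a cutoff exists. Their estimates are uniform in $t$ and in the cutoff.

**Claim 11 (Gram operators).** *Let $\mathsf M=\sum_\ell\mathsf m_\ell P_\ell$, where $\mathsf m_\ell^2\le1$ and $\mathsf m_\ell^2\min(1,d/N_\ell)\le C\kappa$. Consider either of two cases:*

*(i) $\mathsf z_i=w_i$, $\ \Psi(w)=\mathsf M\nabla\Phi(w)$ and $\Lambda=1$;*

*(ii) $\mathsf z_i=(w_i,(1+t)\dot w_i)$, $\ \Psi(w,w')=\mathsf M\nabla^2\Phi(w)[w',\cdot]$ and $\Lambda=d^{3\epsilon}$.*

*Put $Q=\mathbb E_i\Psi(\mathsf z_i)\Psi(\mathsf z_i)^*$ and $\bar\kappa=\kappa+\Lambda^2/m$. Then*
$$\mathbb E'\|Q\|\lessapprox\bar\kappa,\qquad\mathbb E'\|Q-\mathbb E'Q\|\lessapprox\Lambda\sqrt{\bar\kappa/m}.$$

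**Proof.** Let $N\le Cd$ be the dimension of $\mathsf z_i$. For independent uniform unit vectors $e_1,\dots,e_j\in\mathbb R^N$, define
$$\Psi_j=\nabla^j\Psi[e_1,\dots,e_j],\qquad\mathsf q_j=\mathbb E_e\Psi_j\Psi_j^*,\qquad Q_j=\mathbb E_i\mathsf q_j(\mathsf z_i).$$
Thus $Q_0=Q$. In this proof constants may depend on $j$.

At each $\mathsf z_i$, the operator $P_\ell\Psi_j$ has norm at most $C|\mathsf m_\ell|$ and rank at most $p+d$. The mean $\mathbb E'Q_j$ commutes with rotations. Lemma 5(d) therefore gives $\|\mathbb E'Q_j\|\le C\kappa$.

Let $\partial_b$, for $b\le N$, denote the coordinate derivatives in $\mathsf z$. The product rule gives
$$\|(\partial_b\mathsf q_j)h\|^2\le C\,\mathbb E_e\|\Psi_j^*h\|^2+C\,\mathbb E_e\|(\partial_b\Psi_j)^*h\|^2.$$
Since $\mathsf q_{j+1}=N^{-1}\sum_b\mathbb E_e(\partial_b\Psi_j)(\partial_b\Psi_j)^*$, summing over $b$ yields
$$\sum_b(\partial_b\mathsf q_j)^2\preceq CN(\mathsf q_j+\mathsf q_{j+1}).$$

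Now fix $X$. By (4.8), the Gaussian vector $(\partial_{X'}\mathsf z_i)_i$ has covariance at most $C\Lambda^2d^{-1}I$. We add an independent Gaussian vector to make the covariance equal to this bound. By Jensen's inequality and then (4.2),
$$\mathbb E_{X'}\|\partial_{X'}Q_j\|\le\frac{C\Lambda}{m\sqrt d}\,\mathbb E\Big\|\sum_{i,b}G_{ib}\,\partial_b\mathsf q_j(\mathsf z_i)\Big\|\le C\Lambda\sqrt{\frac{\log d}m\big(\|Q_j\|+\|Q_{j+1}\|\big)}.$$
Here (4.2) is applied on the span of the ranges of the partial derivatives of $\Psi$ of order at most $j+1$ at the points $\mathsf z_i$. That space has dimension at most $d^C$.

Put $x_j=\mathbb E'\|Q_j\|/(\bar\kappa\log d)$. Lemma 7 gives $x_j\le C+C\sqrt{x_j+x_{j+1}}$, and hence $x_j\le C(1+\sqrt{x_{j+1}})$. Trivially $x_j\le Cm$. Iterating down from any fixed $j\ge1$ gives $x_0+x_1\le C_jm^{2^{1-j}}$. Thus $x_0+x_1\lessapprox1$, which proves the first bound. Lemma 7 and the last display with $j=0$ then prove the second. ∎

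**Claim 12 (The statistics are small).** *If there is an admissible cutoff at time $t$, then $\mathbb P(b_t>1/4)=o(1)$.*

**Proof.** For $b^0$ this is Gaussian concentration.

*The statistics $b^4,b^5,b^6$.* Apply Claim 11 with $\mathsf M=t_k^{-1/2}\mathsf K^{-1/2}P_\le$ and $\kappa=1/t_k$. In case (i) we have $Q=S/t_k$, and $S-\Pi S=(I-\Pi)(S-\mathbb E'S)$. The two cases give
$$\mathbb E'b^4\lessapprox d^\epsilon\sqrt{t_k/m},\qquad\mathbb E'(b^5)^2\lessapprox d^{-2\epsilon}(1+d^{6\epsilon}t_k/m).$$
Case (i) with $\mathsf M=P_>$ and $\kappa=d^{-k}$ gives $\mathbb E'(b^6)^2\lessapprox d^{-2\epsilon}$. All three bounds tend to zero.

*The statistic $b^1$.* Every $h\in\mathcal T$ depends only on $P_E\zeta$, for a plane $E$ that contains $v$ and $e_v$. Describe the pair $(h,E)$ by an orthonormal frame of $E$, the coordinates of $v$ and $e_v$ in that frame, and the vectors $u$ and $e_u$. This is a Lipschitz parametrization by $O(d)$ numbers of polynomial size. So for any inverse-polynomial accuracy there is a deterministic net of these pairs with at most $e^{Cd\log d}$ elements.

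The function $\mathbb E'r_\le$ is rotation invariant, and $h$ is orthogonal to constants. Hence $\mathbb E'\langle h,r_\le\rangle=0$. Applying (4.1) on the net, with the gradient bound from (4.8), gives
$$\mathbb E'b^1\lessapprox d^{5\epsilon}\sqrt{t_k/m}\to0.$$

*The statistics $b^2,b^3$.* Let $n_0=\lfloor d/\log d\rfloor$. Let $\mathcal N\ge1$ be the largest operator norm of a matrix whose columns are $n_0$ of the $\omega_i$. Using $1/4$-nets, $\mathcal N$ is at most twice the maximum of $e^{Cd}$ functions $\sum_ix_i\omega_i^\top e$, with $\sum_ix_i^2=\|e\|^2=1$. Each has mean zero and gradient at most $C/\sqrt d$. By (4.1),
$$\mathbb E'\mathcal N^j\le C_j\quad\text{for each }j. \tag{4.11}$$

Given a pair $(h,E)$, put $\varrho_i=\|P_E\omega_i\|$. Any $n_0$ of the numbers $\varrho_i^2$ sum to at most $2\mathcal N^2$. Let $\beta=d^{-2\epsilon}$. Fix a smooth function $\phi$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. We split
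$$m\langle h,r_>\rangle=F_{h,E}+\sum_i\psi_h(w_i)\big(1-\phi(\varrho_i/\beta)\big),\qquad F_{h,E}=\sum_i\psi_h(w_i)\phi(\varrho_i/\beta). \tag{4.12}$$

Under $\mathbb E'$, the direction $\omega_i$ is uniform given $\theta_i$. Hence $\mathbb E'\psi_h(w_i)=0$, and $|\mathbb E'F_{h,E}|\le Cme^{-cd\beta^2}$. By Lemma 6 and (4.8),
$$\|\nabla_XF_{h,E}\|^2\le\frac Cd\sum_{i:\varrho_i\le2\beta}(\varrho_i+d^{-1/2})^{2k}\le\frac Cd\Big(\mathcal N^2\beta^2+m(\mathcal N^2/n_0)^k\Big).$$
For the last step, we separate the $n_0$ largest $\varrho_i$ from the rest and use $k\ge2$. Now (4.1) on the net and (4.11) give
$$\mathbb E'\sup_{h,E}|F_{h,E}|\lessapprox\beta+\sqrt{m/d^k}\lessapprox d^{-2\epsilon}.$$

The initial overlaps $|\omega_i^{0\top}\omega_j^0|$, $i\ne j$, are all at most $d^{-1/3}$ with probability $1-o(1)$. Together with (4.3), this shows that with probability $1-o(1)$,
$$\sup_{h,E}|F_{h,E}|\le d^{-3\epsilon/2},\qquad\mathcal N^2\le(\log d)^{1/4},\qquad\max_{i\ne j}|\omega_i^\top\omega_j|+d^{-1/2}\le\nu:=\frac{C\delta_t}{\sqrt{\log d}}.$$
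We work on this event. The last term of the splitting (4.12) involves only the set $I=\{i:\varrho_i>\beta\}$. Since $n_0\beta^2>2\mathcal N^2$, we have $|I|<n_0$, and so $\sum_I\varrho_i^2\le2\mathcal N^2$.

The subset $I'=\{i:\varrho_i>d^{-\epsilon/4}\}$ has at most $2\mathcal N^2d^{\epsilon/2}=o(1/\nu)$ elements. By Gershgorin's theorem, the Gram matrix of $(\omega_i)_{i\in I'}$ has norm at most $1+o(1)$. Therefore
$$\sum_I\varrho_i^3\le\sum_{I'}\varrho_i^2+2\mathcal N^2d^{-\epsilon/4}\le3.$$
By Lemma 6 and (4.12), $m\|r_>\|_{\mathcal T}\le C_0$ for large $d$. The constant $C_0$ depends only on $\varphi$, $k$ and $M$, and not on the constants in (4.3) and (4.8). We choose $C_*=4C_0$, so that $b^2\le1/4$.

For $b^3$, fix $i$ and a unit vector $e$, and take $h=\nabla\Phi^\circ(w_i)e$. Then $\varrho_i=1$, so neuron $i$ does not contribute to $F_{h,E}$. For $j\in I\setminus\{i\}$, we have
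$$\psi_h(w_j)=\nabla\psi_{h'}(w_i)^\top e,\qquad h'=\Phi^\circ(w_j).$$
Apply Lemma 6 to $h'$ with the line $\mathbb R\omega_j$. In that application $\bar\varrho\le\min(\nu,2\varrho_j)$ and $|e_v^\top\omega_j|\le\varrho_j$. Since $k\ge2$, we get $|\psi_h(w_j)|\le C\nu\varrho_j^2$. The first estimate of Lemma 6 gives the same bound for $h=\Phi^\circ(w_i)$. Summing over $j$,
$$b^3\le\delta_t^{-1}\big(d^{-3\epsilon/2}+C\nu\mathcal N^2\big)\le d^{-\epsilon/2}+C(\log d)^{-1/4}=o(1).\qquad∎$$

**Closing the argument.** Let $\chi_0(x)=\min(1,(3-x)_+)$. At time zero, (4.3) and (4.8) follow directly from $b^0<3$, Lemma 5(a) and $\|r\|\le C$. So $\chi_0(b^0)$ is admissible, and Claim 12 gives $\mathbb E\bar B_0<1$.

Suppose that $\mathbb E\bar B_t\le1$ for some $t\le Tm$. Claim 10 and Gaussian concentration give $\mathbb P(B_t>2)\le e^{-\sqrt d/2}$. By Claims 8 and 9, the cutoff $\chi=\chi_0(\bar B_t)$ is admissible at every time $t'\le t$.

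The function $\chi b_{t'}$ is $4d^{-1/4}$-Lipschitz by Claim 10, and its median is at most $1/4$ by Claim 12. Hence
$$\mathbb P(\chi b_{t'}>1/3)\le e^{-c\sqrt d}.$$
On $\{B_t<4\}$ we have $\|\dot W\|+\|\ddot W\|\le C$, so $t'\mapsto b_{t'}$ is $d^C$-Lipschitz. A union bound over a grid of polynomially many times gives
$$\mathbb P(B_t>1/2)\le e^{-c\sqrt d}. \tag{4.13}$$
In particular $\mathbb E\bar B_t<1$. The function $t\mapsto\mathbb E\bar B_t$ is continuous, so it never reaches $1$ on $[0,Tm]$. Thus (4.13) holds at $t=Tm$, and Claim 8 proves part (a).

For part (b), the bound on $b^3$ and part (a) give, uniformly for $\tau_0m\le t\le Tm$,
$$m\|r_>\|^2=\mathbb E_i\sum_jK_>(w_i,w_j)=\mathbb E_iR^d(\theta_i)+O(\delta_t)=\mathcal R_k(\Theta_{t/m})+o(1).$$
Also $\|V^*r_\le\|\le C\|\bar r\|+\|r_\le\|_{\mathcal T}\le C/t$. By (4.5),
$$m\|r_\le\|^2\le Cm\,t_k\|V^*r_\le\|^2\le\frac{Ct_k}{\tau_0^2m}\to0.$$
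Since $\mathcal L(\hat\rho^m_t)=\|r_\le\|^2+\|r_>\|^2$, the theorem follows. ∎

### 4.4 Proof of Preliminary Lemmas

**Proof of Lemma 5.** Part (a) follows from Hölder's inequality, since each moment of a unit linear form in $\zeta$ is bounded independently of $d$.

The polynomials $h_\ell^d$ are rescaled Gegenbauer polynomials, so $h_\ell^d(\omega^\top\zeta)$ is a zonal harmonic in each variable [DX13, Chapter 1]. Expanding $\varphi(u,s\,\cdot)$ in them gives the formula in (b). The gradient identity follows by applying the spherical Laplacian to $\|Y_\ell\|^2\equiv1$.

For (c), couple $\zeta_1$ and $G$ so that $\zeta_1\to G$ in every $L^j$. The coefficients of $h_\ell^d$ converge to those of $h_\ell$. Put $\tilde\varphi=\varphi(u,b)-\varphi(u,0)$. Each derivative of $\tilde\varphi$, including the zeroth, is $O(1+|b|)$ uniformly in $u$. Replacing $\varphi$ by $\tilde\varphi$ changes only $A_0$ and $A_0^d$, by the same amount. Moreover,
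$$R^d=\mathbb E\|\tilde\varphi(u,s\zeta_1)\|^2-\sum_{\ell\le k}\|\mathbb E[\tilde\varphi(u,s\zeta_1)h_\ell^d(\zeta_1)]\|^2,$$
and likewise for $R_k$. Differentiating under the expectations proves (c).

Part (d) is Schur's lemma, since the $\mathcal H_\ell$ are absolutely irreducible and pairwise inequivalent. ∎

**Proof of Lemma 2.** By rotation invariance, the mean-field residual is constant in $\zeta$. Hence the directions do not move, and $\theta$ solves (2.2) with $A_0^d$ in place of $A_0$.

We use a standard *trapping argument*. Suppose that $\Sigma_0\succeq cI$ on a ball in the supremum norm. Inside the ball, $\frac d{dt}\|\mathcal E_t\|\le-c\|\mathcal E_t\|$, and the speed is at most $C\|\mathcal E_t\|$. Consider a solution that enters the concentric ball of half the radius with a small enough residual $\mathcal E$. It never leaves the larger ball, it converges exponentially, and it moves by at most $C\|\mathcal E\|$ afterwards.

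By C2 and Lemma 5(c), such a ball exists around $\vartheta_\infty$, uniformly for large $d$. On each fixed interval $[0,t_0]$, the flow with $A^d_0$ converges uniformly to $\vartheta$ by Grönwall's inequality. Applying the trapping argument at an arbitrarily large $t_0$ proves the lemma. ∎

**Proof of Lemma 6.** Assume $\|h\|=1$. If $\|P_E\omega\|>1/2$, the bounds follow from Lemma 5(a).

The function $\psi_h$ is invariant under rotations that fix $E$ pointwise. Thus $\psi_h(w)=g(\theta,P_E\omega)$, where for a unit vector $e_\perp\perp E$,
$$g(\theta,x)=\psi_h\big(u,s(x+\sqrt{1-\|x\|^2}\,e_\perp)\big).$$
Each derivative of $g$ is bounded for $\|x\|\le1/2$. The functions $g$ and $\nabla_\theta g$ are bounded for $\|x\|\le1$.

Let $\mathsf p$ be the Taylor polynomial of degree $k$ of $g(\theta,\cdot)$ at zero. Then $|g-\mathsf p|\le C\|x\|^{k+1}$ on the unit ball of $E$. By Lemma 5(b), the function $\omega\mapsto g(\theta,P_E\omega)$ is orthogonal to all polynomials of degree at most $k$. So, in $L^2$ of the uniform law of $\omega$,
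$$\|\mathsf p\|\le\|g-\mathsf p\|\le Cd^{-(k+1)/2}.$$

The density of $\sqrt d\,P_E\omega$ is bounded below on the unit ball of $E$. By equivalence of norms on polynomials of degree at most $k$, the coefficients of $\mathsf p$ of degree $j$ are $O(d^{-(k+1-j)/2})$. For $\|x\|\le1/2$ it follows that
$$|g|\le C\bar\varrho^{\,k+1},\qquad\|\nabla_xg\|\le C\bar\varrho^{\,k}.$$
The same argument gives $\|\nabla_\theta g\|\le C\bar\varrho^{\,k+1}$. The derivative of $P_E\omega$ along $e$ is $s^{-1}(P_Ee_v-(\omega^\top e_v)P_E\omega)$, and the chain rule finishes the proof. ∎

**Proof of Lemma 7.** We follow the rotation argument of [Pis86]. Extend $H=\chi F$ by zero, and put $X_\phi=X\sin\phi+X'\cos\phi$. The pair $(X_\phi,\partial_\phi X_\phi)$ has the law of $(X,X')$, and
$$H(X)-H(X')=\int_0^{\pi/2}\partial_\phi[H(X_\phi)]\,d\phi.$$
The inequalities of Jensen and Minkowski give $\|H-\mathbb EH\|_{L^j}\le\frac\pi2\|\partial_{X'}H\|_{L^j}$.

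On $\{\chi=1\}$ we have $H=F$, and $\nabla\chi=0$ almost everywhere. The complement of that set, and the conditioning, contribute at most $d^Ce^{-d^{1/3}/j}$. This proves the first bound. For (4.1), take the space $\ell_\infty^N$ and use the usual moment bound for a maximum of $N$ centered Gaussians. ∎

## 5 Examples

We now verify the hypotheses of Theorem 3 in two settings, and show that the drift is nonzero.

**Tanh networks.** If the $z_a$ are distinct and share a bias coordinate equal to one, then they are pairwise non-parallel. So the next result covers arbitrary signal points.

**Proposition 13.** *Let $\sigma=\tanh$. Let $\mu_0$ have full support and a finite first moment, and let the $z_a$ be nonzero and pairwise non-parallel. Suppose that C1 holds. Then:*

1. *C2 holds for every $k$, and $\mathcal R_k(\Theta_\tau)$ is strictly decreasing on $[0,T_k)$.*
2. *The slow flows for different $k$ have different initial velocities.*
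3. *If the $z_a$ are linearly independent, then $T_k=\infty$.*

*Condition C1 holds, for instance, when $\mu_0$ is symmetric and $\|\mathbf y\|$ is below a positive constant.*

**Proof.** Put $\mathsf a_\ell(b,s)=\mathbb E[\tanh(b+sG)h_\ell(G)]$ and $\mathsf r_k=\sum_{\ell>k}\mathsf a_\ell^2$. Then
$$(A_\ell)_a=\sqrt{\pi_a}\,\mathsf a_\ell(u^\top z_a,s),\qquad R_k=\sum_a\pi_a\mathsf r_k(u^\top z_a,s).$$
As $b\to+\infty$, uniformly for bounded $s$, we have in $L^2$
$$e^{2b}(1-\tanh(b+sG))\to2e^{-2sG},\qquad e^{2b}\tanh'(b+sG)\to4e^{-2sG}.$$
The Hermite coefficients of $e^{-2sG}$ are $c_\ell=e^{2s^2}(-2s)^\ell/\sqrt{\ell!}$, which are nonzero for $s>0$. Hence
$$e^{2b}\mathsf a_\ell\to-2c_\ell\ \ (\ell\ge1),\qquad e^{2b}\partial_b\mathsf a_0\to4c_0,\qquad e^{4b}\partial_b\mathsf r_k\to-16\sum_{\ell>k}c_\ell^2. \tag{5.1}$$
By oddness of tanh, the functions $\mathsf a_\ell$ with $\ell\ge1$, $\partial_b\mathsf a_0$ and $\partial_b\mathsf r_k$ also tend to zero as $b\to-\infty$.

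Let $\Theta\in\vartheta_0+C_b$ have its $s$-component in a compact set $\mathcal I\subset(0,\infty)$. Its first component is onto $\mathbb R^p$, by Brouwer's theorem. We consider relations of four forms:
$$x^\top A_\ell=0\ \ (\ell\ge1),\qquad\nabla_uA_0^\top x=0,\qquad\nabla_uR_k=\nabla_uA_0^\top x,\qquad\nabla_u(R_k-R_{k'})=\nabla_uA_0^\top x\ \ (k\ne k').$$
Suppose that one of them holds at $\Theta$, $\mu_0$-almost everywhere, for some $x\in\mathbb R^q$. By continuity and full support, for every $u\in\mathbb R^p$ it holds at $(u,s)$ for some $s\in\mathcal I$.

Each relation is a sum over $a$. Fix $a$ and $b$. If $q>1$, send $u$ to infinity within $\{u^\top z_a=b\}$, so that $|u^\top z_{a'}|\to\infty$ for every $a'\ne a$. By compactness, the $a$-th term alone satisfies the relation at $(b,s)$ for some $s\in\mathcal I$.

For the first two relations, (5.1) then forces $x_a=0$. Thus $\Sigma_\ell(\Theta)\succ0$ for every $\ell$. For the last two, (5.1) forces $|x_a|\asymp e^{-2b}$ for all large $b$, which is impossible. So the velocity in (2.3) never vanishes, and it differs for different $k$. This proves 1 and 2.

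For 3, equation (2.4) bounds $\|\Theta_\tau-\Theta_0\|_{L^2(\mu_0)}$ on bounded time intervals. So half of the mass stays in a compact set. Since $\partial_b\mathsf a_0>0$ and the $z_a$ are independent, $\Sigma_0$ stays bounded below. For tanh, $\nabla R_k$ is globally bounded. The velocity is therefore bounded in the supremum norm, and the solution continues. Its $s$-component stays bounded away from zero on bounded intervals, so every $\Sigma_\ell$ remains positive definite by the argument above.

Finally, if $\mu_0$ is symmetric, then $\mathcal E_0=-\mathbf y$. Since $\Sigma_0(\vartheta_0)\succ0$, the trapping argument applies at time zero when $\|\mathbf y\|$ is small. ∎

**Two clusters.** Let $\sigma=\tanh$, let $z=\pm1$ with equal probability, and let the targets be $\pm y$. Initialize $u_i^0=0$. Since $\sigma$ is odd, the loss equals that of the single cluster $z=1$. We therefore take $p=q=1$.

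Let $y\in(0,1)$ be transcendental, and put $u_*=\operatorname{artanh}y$. Each $\sigma^{(\ell)}$ is a nonzero integer polynomial in $\sigma$, so $\sigma^{(\ell)}(u_*)\ne0$ for every $\ell$.

**Proposition 14.** *For each $k\ge2$ and all sufficiently small $s_0>0$, the hypotheses of Theorem 3 hold and $T_k=\infty$. Write $\Theta_\tau(0)=(u(\tau),s(\tau))$. Then $s(\tau)$ is strictly decreasing, and $\sigma(u(\tau))-y\asymp s(\tau)^2$ for all $\tau\ge0$. As $\tau\to\infty$,*
$$s(\tau)\asymp\tau^{-1/(2k)},\qquad\mathcal R_k(\Theta_\tau)\asymp\tau^{-1-1/k}.$$

**Proof.** Since $\mu_0=\delta_0$, the trajectory from $u=0$ determines the residual, the multiplier and the matrices $\Sigma_\ell$. For $s_0=0$, its fast flow converges to $(u_*,0)$, where $\nabla A_0\ne0$. For small $s_0>0$, the trapping argument gives C1, with a limit near $(u_*,0)$ that has $s>0$.

Gaussian integration by parts gives
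$$A_\ell(u,s)=\frac{s^\ell}{\sqrt{\ell!}}\,\mathbb E\,\sigma^{(\ell)}(u+sG).$$
So $A_1,\dots,A_k$ are nonzero near $(u_*,0)$ when $s>0$. There the constraint $A_0=y$ is a smooth curve, on which
$$u=u_*-\frac{\sigma''(u_*)}{2\sigma'(u_*)}s^2+O(s^4),\qquad R_k=\gamma s^{2k+2}(1+O(s^2)),\qquad\gamma=\frac{\sigma^{(k+1)}(u_*)^2}{(k+1)!}.$$
Equation (2.3) becomes
$$\partial_\tau s=-(k+1)\gamma s^{2k+1}(1+O(s^2)).$$
The solution stays on this piece of the curve and is nondegenerate for all $\tau$. The assertions follow by integration, using $\sigma''(u_*)<0$. ∎

This example satisfies the regularity assumptions of [GB26]. Its regularity constants and the integral $\int_0^\infty\mathcal L(\rho_t^{\rm MF})^{1/2}dt$ are bounded independently of $k$ and of large $d$.

On the noise-free input $x=(1,0)$, the converged mean-field network predicts $\sigma(u(0))+o(1)$. At time $\tau m$ the finite network predicts $\sigma(u(\tau))+o(1)$, which approaches the label $y$ as $\tau$ grows. So the bounded Lipschitz observable $w\mapsto\tanh u$ has a discrepancy of constant order at $m=d^\alpha$, for arbitrarily large $\alpha$. No uniform-in-time bound $\mathrm{poly}(d)/m^c$ can follow from those assumptions.

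For large fixed $\tau=t/m$, the loss is of order $m^{1/k}t^{-1-1/k}$. In this regime, at equal training time, the *narrower* network has the smaller population loss.

## 6 Conclusions and Future Work

In our setting a polynomially wide network learns its features in two stages. The mean-field flow selects an interpolant in constant time. On the time scale $m$, finite width then moves the network among interpolants by reducing the high-degree energy of its neurons. The loss is of order $1/m$ during the second stage, so weak PoC is compatible with a change of order one in the weights.

Several cases remain open. At integer $\alpha$, the number of parameters is comparable to the dimension of one harmonic space, and we do not expect (2.3) to hold. With a continuous signal the matrices $\Sigma_\ell$ become compact operators, and our lower bound on $S$ is lost. We also do not treat Gaussian noise, times much larger than $m$, or the limit $m\to\infty$ at fixed $d$.

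## Appendix A. Step Size, Finite Samples and Second-Layer Weights

**Corollary 15.** *There is a constant $c>0$ with the following property. Let $W'$ be an absolutely continuous path with $W_0'=W_0$. Suppose that, while $\|W'-W\|\le cm^{-1/2}$, its velocity differs from the field (2.1) evaluated at $W'$ by at most $\varepsilon=o(m^{-3/2})$. Then Theorem 3 also holds for $W'$.*

**Proof.** Work on $\{B_{Tm}<4\}$, and put $\Xi=W'-W$. While $\|\Xi\|\le cm^{-1/2}$, all the segments $[w_i,w_i']$ lie in $\mathcal W$. Let $r'$ be the residual at $W'$. Let $\mathbf V$ and $\mathbf V'$ be the derivatives of the residual at $W$ and $W'$. Taylor's formula gives $r'-r=\mathbf V'\Xi+O(\|\Xi\|^2)$. Hence
$$\langle\mathbf V'^*r'-\mathbf V^*r,\Xi\rangle=\langle r'-r,\mathbf V'\Xi\rangle+\mathbb E_i(\nabla U(w_i')-\nabla U(w_i))^\top\Xi(i)\ge-C\|\Xi\|^4-D_t\|\Xi\|^2.$$
It follows that $\frac d{dt}\|\Xi\|\le(D_t+C/m)\|\Xi\|+\varepsilon$. By (4.4), $\|\Xi\|\le Cm\varepsilon=o(m^{-1/2})$ on all of $[0,Tm]$. Thus $\max_i\|\Xi(i)\|=o(1)$ and $\|r'-r\|=o(m^{-1/2})$. ∎

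Linearly interpolated gradient descent with step size $\eta$ has $\varepsilon=O(\eta)$. If $\sigma$ and the labels are bounded, training on $n$ samples adds $O(\sqrt{d\log(dn)/n})$ with high probability. Indeed, the variables $(y-\sigma(w'^\top x))\sigma'(w^\top x)e^\top x$ are uniformly subgaussian and $d^C$-Lipschitz in $(w,w',e)$, so a net argument applies. Thus $\eta=m^{-2}$ and $n=m^5$ suffice, and the drift occurs with polynomially many samples and steps.

The proof of Theorem 3 uses only that $\varphi(u,b)$ is smooth, with bounded derivatives of every positive order. For bounded $\sigma$, we may therefore include in $u$ a trained output weight with bounded initial law. This weight stays bounded along the fast flow, and along the slow flow up to time $T$. Truncating it smoothly outside a larger interval leaves both flows unchanged. By Theorem 3(a) for the truncated model, with probability tending to one no neuron reaches the truncated region. So the theorem also holds when both layers are trained.
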